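# A Short Proof of Near-Pareto-Optimality for Stochastic Multi-Objective SST

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Vielmetti, Cherenson, and Panagou that Stochastic Multi-Objective Stable Sparse RRT (SMO-SST) is almost surely asymptotically near-Pareto-optimal. The setting is theirs: compact state and policy spaces, a bounded number of policy segments, Lipschitz dynamics, policies, and costs, a linear bound on the probability of landing near the safety boundary, full-support sampling, and exact propagation of distributions. The error bounds are also unchanged. A one-step estimate replaces the coupling of trajectories and mode sequences. The divergence of the harmonic series replaces the bound on the size of the search graph. The theorem then follows from a deterministic telescoping sum.

## I. Introduction

This paper concerns the convergence of a sampling-based planner that trades the probability of a safety violation against expected cost in a stochastic hybrid environment. The planner, SMO-SST [1], grows a tree of feedback-policy sequences and prunes nodes whose terminal distributions are close in Wasserstein distance. The main result of [1], Theorem 3 there, states that the retained nodes eventually approximate the whole Pareto front, up to an error linear in the pruning radius.

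Pruning of this kind comes from Stable Sparse RRT (SST) [2], which Razzaq et al. [3] extended to several objectives for deterministic systems. Its analysis takes care, because the nodes that follow an optimal path may all be discarded. Moncton and Frew [4] show that this can happen in SST and give a proof of near-optimality that accounts for it.

To our knowledge, the only earlier proof for SMO-SST is the one in [1]. It first establishes sensitivity estimates by bounding the divergence of two trajectories, maximally coupling their mode sequences, and controlling the event that their safety indicators ever disagree. It then bounds the number of active nodes using compactness of a space of probability measures. Finally, it follows each target sequence through recursively defined stopping times.

We prove the same theorem without these constructions:

1. **Continuity:** We check that one step of the dynamics maps Lipschitz functions to Lipschitz functions. This replaces Lemmas 1 and 2 of [1] and the pathwise analysis in its Theorem 1.
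2. **Sampling:** We use only that at most $N$ nodes exist when iteration $N$ begins. This removes the need for Lemma 3 of [1] and gives one almost-sure event that does not depend on the target.
3. **Near-optimality:** On that event we obtain the bounds by telescoping, with no stopping times and no compactness argument for the Pareto front.

These tools have precedents. Backward induction is the standard way to prove that value functions are Lipschitz [6], including safety probabilities of stochastic hybrid systems [7]. Papadopoulos, Kurniawati, and Patrikalakis [5] use the harmonic series for unpruned trees and deterministic systems. Here it is applied to a pruned tree, in which the node to be extended may change at every iteration. From [1] we keep the pruning invariant (Lemma 2 below), the use of convexity at the safety boundary, the segment-by-segment accounting of error, and the finite net in objective space. Everything we use from these works is proved below.

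*Organization:* Sections II–IV recall the model, problem, and algorithm of [1]. Section V contains the proof, and Section VI concludes.

## II. System Model

*Notation:* $\|\cdot\|$ is the Euclidean norm, $\vee$ is the maximum, and $\Vert$ between sequences is concatenation. All given maps are Borel.

The joint state is $y=(x,m,z)\in\mathcal Y=\mathcal X\times\mathbb M\times\mathcal Z$. The ego state $x$ and the environment state $z$ range over compact convex subsets of Euclidean spaces, and the mode set $\mathbb M$ is finite. For a fixed $C_M>0$, put
$$d_{\mathcal Y}(y,y')=\|x-x'\|+\|z-z'\|+C_M\mathbf 1_{m\ne m'},\qquad D_{\mathcal Y}=1\vee\operatorname{diam}\mathcal Y .$$

Given a control $u$ in a compact set $\mathcal U$, the next mode is $\bar m$ with probability $\rho_{m,\bar m}(x,z)$, and the next state is
$$F_{m,\bar m}(x,z,u,w,\nu)=\bigl(f_e(x,u,w),\ \bar m,\ f_\xi(m,\bar m,z,x,\nu)\bigr)\in\mathcal Y .$$
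The disturbance pair $(w,\nu)$ is drawn at each step from a fixed law, independently of the past and of $\bar m$. The safe set $\mathcal Y_{\rm safe}\subseteq\mathcal Y$ is closed, and $\chi$ is the indicator of its complement.

**Assumption 1 (Dynamics).** There are constants $L_y,L_u,L_\rho,L_\partial>0$ such that, for all values of the arguments:

1. $d_{\mathcal Y}\bigl(F_{m,\bar m}(x,z,u,w,\nu),F_{m,\bar m}(x',z',u',w,\nu)\bigr)\le L_y(\|x-x'\|+\|z-z'\|)+L_u\|u-u'\|$.
2. $|\rho_{m,\bar m}(x,z)-\rho_{m,\bar m}(x',z')|\le L_\rho(\|x-x'\|+\|z-z'\|)$.
3. If $\rho_{m,\bar m}(x,z)>0$ and $\epsilon\ge0$, then $\mathbb P\bigl(d_{\mathcal Y}(F_{m,\bar m}(x,z,u,w,\nu),\partial\mathcal Y_{\rm safe})\le\epsilon\bigr)\le L_\partial\epsilon$.

Violations are recorded by a bit, with $b_0=\chi(y_0)$ and $b_{t+1}=b_t\vee\chi(y_{t+1})$. The augmented space $\mathcal Y_b=\mathcal Y\times\{0,1\}$ has the metric
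$$d_b\bigl((y,b),(y',b')\bigr)=d_{\mathcal Y}(y,y')/D_{\mathcal Y}+|b-b'| .$$
For laws $P,P'$ on $\mathcal Y_b$, the Wasserstein distance $W_1(P,P')$ is the infimum of $\int d_b\,d\lambda$ over all couplings $\lambda$ of $P$ and $P'$.

### A. Feedback Policy Sequences

Let $\Pi$ be a set of policies $\pi:\mathcal Y\to\mathcal U$, with metric $d_\Pi(\pi,\pi')=\sup_y\|\pi(y)-\pi'(y)\|$.

**Assumption 2 (Policies).** The space $\Pi$ is compact, and the sampling law $\mu_\pi$ gives positive mass to each of its open balls. There is $L_\pi>0$ such that $\|\pi(y)-\pi(y')\|\le L_\pi d_{\mathcal Y}(y,y')$ whenever $\pi\in\Pi$ and $y,y'$ have the same mode.

A *policy sequence* $\sigma=((\pi_j,\tau_j))_{j=1}^k$, with $\tau_j\in\{1,\dots,\tau_{\max}\}$, applies $\pi_1$ for $\tau_1$ steps, then $\pi_2$ for $\tau_2$ steps, and so on. Its horizon is $T(\sigma)=\sum_j\tau_j$. For policy vectors $\boldsymbol\pi,\boldsymbol\pi'\in\Pi^k$, let $D(\boldsymbol\pi,\boldsymbol\pi')=\max_jd_\Pi(\pi_j,\pi_j')$, which is $0$ if $k=0$.

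## III. Problem Formulation

Fix an initial state $y_{\rm init}$ and an integer $\bar K\ge1$. Let $\Sigma$ be the set of policy sequences of length $0,\dots,\bar K$. Running $\sigma\in\Sigma$ from $y_{\rm init}$ gives the objective vector $J=(J_{\rm risk},J_{\rm cost})$, where
$$J_{\rm risk}(\sigma)=\mathbb E\bigl[b_{T(\sigma)}\bigr],\qquad J_{\rm cost}(\sigma)=\mathbb E\Bigl[\sum_{t<T(\sigma)}\ell(x_t,u_t)+\ell_T(x_{T(\sigma)})\Bigr].$$

**Assumption 3 (Costs).** The running cost $\ell:\mathcal X\times\mathcal U\to\mathbb R_{\ge0}$ and the terminal cost $\ell_T:\mathcal X\to\mathbb R_{\ge0}$ are Lipschitz.

Both costs are therefore bounded. Since $T(\sigma)\le\bar K\tau_{\max}$, the set $J(\Sigma)\subset\mathbb R^2$ is bounded too.

One sequence *dominates* another if it is no worse in both objectives and better in at least one. The undominated sequences form the Pareto-optimal set $\Sigma^*$. The planner's task is to approximate the front $J(\Sigma^*)$.

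## IV. Methods

A *node* $v$ carries a sequence $\sigma_v\in\Sigma$ of length $k_v$ (its depth), the exact law $P_v$ of the final augmented state, and the objectives $(q_v,c_v)=J(\sigma_v)$. A *witness* has a fixed depth, a fixed center law, and a set of representative nodes. A node is *active* while it is a representative. We write $\mathcal A_N$ for the set of active nodes after iteration $N$.

The root carries the empty sequence and counts as generated at iteration $0$. It is the sole representative of a depth-zero witness centered at its law. Fix $\delta_{\rm w}>0$ and $\delta_q\in(0,1]$, and call $g(q)=\lfloor q/\delta_q\rfloor$ the *risk cell* of $q$. Each iteration of SMO-SST has three steps.

1. **Extend.** Independently choose a uniform active node $r$ of depth less than $\bar K$, a policy $\pi\sim\mu_\pi$, and a uniform duration $\tau$. Generate the node $v$ with $\sigma_v=\sigma_r\Vert(\pi,\tau)$.
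2. **Assign.** Give $v$ to the witness of depth $k_v$ whose center is nearest to $P_v$, if that center is within $W_1$-distance $\delta_{\rm w}$. Otherwise give it to a new witness centered at $P_v$.
3. **Prune.** Add $v$ to that witness's representatives. Discard those dominated by another, then keep only a cheapest one in each occupied risk cell.

Ties are broken by any fixed measurable rule. The planner also stores inactive ancestors of active nodes, but these do not affect $\mathcal A_N$.

## V. Analysis

Assumptions 1–3 hold throughout. We prove one lemma about the dynamics, one about pruning, and one about sampling, and then combine them.

### A. Continuity of the Objective

**Lemma 1 (Sensitivity).** *There are constants $L_{\rm risk},L_{\rm cost}>0$ with the following property. Let $r,v$ be nodes of equal depth. Let $\gamma,\gamma'$ be policy sequences of length $k\le\bar K-k_v$ with the same durations and with policy vectors $\boldsymbol\pi,\boldsymbol\pi'$. Put $\Delta=W_1(P_v,P_r)+D(\boldsymbol\pi,\boldsymbol\pi')$. Then*
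$$\begin{aligned}
\bigl|J_{\rm risk}(\sigma_v\Vert\gamma)-J_{\rm risk}(\sigma_r\Vert\gamma')\bigr|&\le L_{\rm risk}\Delta,\\
\bigl|(J_{\rm cost}(\sigma_v\Vert\gamma)-c_v)-(J_{\rm cost}(\sigma_r\Vert\gamma')-c_r)\bigr|&\le L_{\rm cost}\Delta .
\end{aligned}\tag{1}$$

*Proof.* Treat the policy vector as a state coordinate that never moves, and work on the bounded space $\Omega=\mathcal Y_b\times\Pi^k$ with metric $d_b+D$.

Points that differ in $m$ or $b$ are at least $\min\{1,C_M/D_{\mathcal Y}\}$ apart. To show that a bounded function on $\Omega$ is Lipschitz, it therefore suffices to compare points $(y,b,\boldsymbol\pi)$ and $(y',b,\boldsymbol\pi')$ with the same mode $m$. For such a pair, $e=d_{\mathcal Y}(y,y')+D(\boldsymbol\pi,\boldsymbol\pi')$ is at most $D_{\mathcal Y}$ times their distance, and
$$\|\pi_j(y)-\pi_j'(y')\|\le(1+L_\pi)e .$$
In particular $b$, $\ell_T(x)$, and $\ell(x,\pi_j(y))$ are Lipschitz on $\Omega$.

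*One step.* Write $Y_{\bar m}=F_{m,\bar m}(x,z,\pi_j(y),w,\nu)$. The expectation of $f$ after one step under the $j$th policy is
$$Q_jf(y,b,\boldsymbol\pi)=\sum_{\bar m}\rho_{m,\bar m}(x,z)\,\mathbb E\,f\bigl(Y_{\bar m},\,b\vee\chi(Y_{\bar m}),\,\boldsymbol\pi\bigr).$$
We claim that $Q_jf$ is Lipschitz whenever $f$ is. After scaling, assume that $f$ is $1$-Lipschitz and $|f|\le1$, so that $|Q_jf|\le1$.

Take a pair as above, and define $Y'_{\bar m}$ from the second point using the same $(w,\nu)$. Assumption 1.1 gives
$$d_{\mathcal Y}(Y_{\bar m},Y'_{\bar m})\le ae,\qquad a=L_y+L_u(1+L_\pi).$$
The segment from $Y_{\bar m}$ to $Y'_{\bar m}$ lies in $\mathcal Y$ by convexity. If $\chi$ differs at its ends, the segment meets $\partial\mathcal Y_{\rm safe}$, so $Y_{\bar m}$ is within $ae$ of that boundary. When $\rho_{m,\bar m}(x,z)>0$, Assumption 1.3 bounds the probability of this by $L_\partial ae$.

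For each such $\bar m$, the three arguments of $f$ thus change its expectation by at most $ae+L_\partial ae+e$. Changing first the expectations and then the weights, using Assumption 1.2, gives
$$|Q_jf(y,b,\boldsymbol\pi)-Q_jf(y',b,\boldsymbol\pi')|\le\bigl(a+L_\partial a+1+|\mathbb M|L_\rho\bigr)e .$$
This proves the claim.

*Iteration.* Fix the durations, with sum $H$, and let $j(t)$ index the policy in force at step $t$. The risk-to-go and cost-to-go, as a vector function on $\Omega$, satisfy
$$V_H=\bigl(b,\ell_T(x)\bigr),\qquad V_t=\bigl(0,\ell(x,\pi_{j(t)}(y))\bigr)+Q_{j(t)}V_{t+1}\quad(0\le t<H).$$
By the claim, every $V_t$ is Lipschitz, and hence so is $G=V_0-(0,\ell_T(x))$. There are finitely many duration sequences, so we can choose Lipschitz constants $L_{\rm risk},L_{\rm cost}$ for the two components of $G$ that serve them all. The Markov property gives
$$J(\sigma_v\Vert\gamma)=(0,c_v)+\int G(s,\boldsymbol\pi)\,P_v(ds),$$
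and likewise for $r$ and $\gamma'$. For $i\in\{{\rm risk},{\rm cost}\}$, integrate
$$|G_i(s,\boldsymbol\pi)-G_i(s',\boldsymbol\pi')|\le L_i\bigl(d_b(s,s')+D(\boldsymbol\pi,\boldsymbol\pi')\bigr)$$
against a coupling of $P_v$ and $P_r$. Taking the infimum over couplings gives (1). ∎

The inequalities (1) are the ones that define $L_{\rm risk}$ and $L_{\rm cost}$ in [1, Theorem 1]. From here on, these symbols denote *any* positive constants satisfying (1), so the constants of [1] are included.

### B. Persistence Under Pruning

For generated nodes $r$ and $v$, write $r\preceq v$ if they were assigned to the same witness, $c_r\le c_v$, and $g(q_r)\le g(q_v)$. This relation is reflexive and transitive, and it implies
$$k_r=k_v,\qquad c_r\le c_v,\qquad W_1(P_r,P_v)\le2\delta_{\rm w},\qquad q_r\le q_v+\min\{\delta_q,2\delta_{\rm w}\}.\tag{2}$$
Indeed, both laws lie within $\delta_{\rm w}$ of the same center. The order of the cells gives $q_r<q_v+\delta_q$, and $|b-b'|\le d_b$ gives $q_r-q_v\le W_1(P_r,P_v)$.

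**Lemma 2 (Persistence).** *If $v$ is generated at iteration $n$, then for every $N\ge n$ some $r\in\mathcal A_N$ satisfies $r\preceq v$.*

*Proof.* In a finite set, every dominated node is dominated by an undominated one. So each of the two filters in Step 3 discards a node $v'$ only while keeping some $r\preceq v'$. Apply transitivity. ∎

### C. Asymptotic Near-Optimality

The next lemma is the only place where the planner's randomness enters.

**Lemma 3 (Eventual Extension).** *Almost surely, the following holds for every generated node $v$ with $k_v<\bar K$, every open ball $O\subseteq\Pi$, and every duration $\tau$. Some iteration extends a node $r\preceq v$ by a pair in $O\times\{\tau\}$.*

*Proof.* Since $\Pi$ is separable, it has a countable family of open balls such that every open ball contains one of them. It thus suffices to fix $O$, $\tau$, and the iteration $n$ at which $v$ is generated, because these make countably many choices. Put $p=\mu_\pi(O)/\tau_{\max}>0$.

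Suppose $k_v<\bar K$, and condition on the history before an iteration $N>n$. At most $N$ nodes have been generated. By Lemma 2, one of the active ones satisfies $r\preceq v$, and it is eligible for extension because $k_r=k_v$. So iteration $N$ performs a required extension with conditional probability at least $p/N$. The probability that $k_v<\bar K$ and no iteration does so is at most
$$\prod_{N>n}\Bigl(1-\frac pN\Bigr)=0.\qquad∎$$

We can now prove [1, Theorem 3]. The argument applies to every $\sigma\in\Sigma$, whether Pareto-optimal or not.

**Theorem 1 (Almost-Sure Near-Pareto-Optimality).** *Run SMO-SST with exact propagation under Assumptions 1–3, and let $L_{\rm risk},L_{\rm cost}>0$ satisfy (1). Almost surely, every $\eta>0$ has a finite $n_\eta$ with the following property. For all $N\ge n_\eta$ and all $\sigma\in\Sigma$, in particular all $\sigma\in\Sigma^*$, some $r\in\mathcal A_N$ satisfies*
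$$\begin{aligned}
q_r&\le J_{\rm risk}(\sigma)+2(\bar K-1)L_{\rm risk}\delta_{\rm w}+\min\{\delta_q,2\delta_{\rm w}\}+\eta,\\
c_r&\le J_{\rm cost}(\sigma)+2(\bar K-1)L_{\rm cost}\delta_{\rm w}+\eta .
\end{aligned}\tag{3}$$

*Proof.* Fix a run on which the conclusion of Lemma 3 holds. Given $\eta>0$, choose $h>0$ with $\bar KL_ih\le\eta/2$ for both objectives $i$.

Let $\sigma=((\pi_j,\tau_j))_{j=1}^k\in\Sigma$, and let $\gamma_j$ be $\sigma$ with its first $j$ pairs removed. Take $v_0$ to be the root. For $j=0,\dots,k-1$, Lemma 3 supplies a node $r_j\preceq v_j$ and a generated node $v_{j+1}$, of depth $j+1$, with
$$\sigma_{v_{j+1}}=\sigma_{r_j}\Vert(\pi'_{j+1},\tau_{j+1}),\qquad d_\Pi(\pi'_{j+1},\pi_{j+1})<h .$$
Thus $\sigma_{v_{j+1}}\Vert\gamma_{j+1}$ consists of $\sigma_{r_j}$ followed by $\gamma_j$ with its first policy moved by less than $h$. Since $c_{r_j}\le c_{v_j}$, (1) gives, for both $i$,
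$$J_i(\sigma_{v_{j+1}}\Vert\gamma_{j+1})-J_i(\sigma_{v_j}\Vert\gamma_j)\le L_i\bigl(W_1(P_{r_j},P_{v_j})+h\bigr).\tag{4}$$
The $W_1$ term is at most $2\delta_{\rm w}$ by (2). It vanishes for $j=0$, because the root is the only node of depth zero. Summing (4) over $j$, with an empty sum if $k=0$, yields
$$J_i(\sigma_{v_k})-J_i(\sigma)\le2(\bar K-1)L_i\delta_{\rm w}+\eta/2 .$$
By Lemma 2, from the iteration that generates $v_k$ onward there is always an active $r\preceq v_k$. By (2), it satisfies (3) with $\eta/2$ in place of $\eta$.

It remains to make the iteration independent of $\sigma$. Since $J(\Sigma)\subset\mathbb R^2$ is bounded, there are finitely many sequences in $\Sigma$ whose objective vectors come within $\eta/2$ of every point of $J(\Sigma)$ in both coordinates. Apply the preceding argument to each, and let $n_\eta$ be the latest of the resulting iterations. ∎

The proof never uses sparsity of the tree, so it also covers the unpruned baseline that [1] studies experimentally.

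**Corollary 1 (No Pruning).** *Under Assumptions 1–3 and exact propagation, omit Steps 2 and 3 and keep every node active. Then the conclusion of Theorem 1 holds with (3) replaced by $q_r\le J_{\rm risk}(\sigma)+\eta$ and $c_r\le J_{\rm cost}(\sigma)+\eta$.*

*Proof.* Read $\preceq$ as equality. Lemma 2 is then immediate, the proof of Lemma 3 is unchanged, and (2) holds with $\delta_{\rm w}=0$. Repeat the proof of Theorem 1. ∎

## VI. Conclusion

We proved the near-Pareto-optimality theorem of [1] under its original assumptions and with its original bounds. The proof needs a one-step Lipschitz estimate, a transitive order respected by pruning, and the divergence of the harmonic series. The finite bound on the search graph in [1] remains useful for controlling memory and waiting times, but convergence does not depend on it. Like the original theorem, Theorem 1 states no convergence rate and does not cover particle approximations of the node laws.
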